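\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,geometry}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}

\title{Outsourcing Computation: the Round Complexity\\ of a Black-Box Referee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong, Peikert, Schoenebeck and Tao outsource a $T$-step computation to two rational provers. They pay each prover little more than its cost, and an honest prover never loses money. Disputes are settled by a binary search with about $\log T$ rounds. We determine how far this interaction can be reduced when the step function is a black box, effort is the number of its evaluations, states have between $8\log T$ and $\polylog\,T$ bits, and payments and honest effort are at most $T\,\polylog\,T$.

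In the random oracle model, we give an $O(r)$-round mechanism with the same two guarantees whose verifier runs in time $2^{O(\sqrt{(\log T)/r})}\polylog\,T$. Search with $r$ rounds takes $T^{1/r}$. We prove a matching lower bound for every truthful mechanism in which honest provers run the whole program and in which their profit plus their worst-case loss is at most $(1-\Omega(1))T$. In particular, the optimal number of rounds for a polylogarithmic verifier is $\Theta(\log T/(\log\log T)^2)$. The lower bound also holds for black-box refereed delegation with one honest prover.
\end{abstract}

\section{Introduction}
A client who cannot run a long computation can buy it from two providers and compare their results. If the results differ, he has to decide whom to pay. The usual method is to search the two computations for the first step at which they part, and to redo that step. The search costs the client little work, but it takes many rounds, and every round is another wait for both providers. How much interaction does a referee need?

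The \emph{Minimal Refereed Mechanism} (MRM) of Kong, Peikert, Schoenebeck and Tao~\cite{KPST} gives this question an economic form. Besides making honesty an equilibrium, MRM promises that (1) the payment only slightly exceeds the cost of the computation, and (2) an honest prover does not lose money, however her opponent behaves. If either promise is dropped, honesty can be made an equilibrium with no arbitration at all. We find out how much arbitration the two promises require together.

MRM needs the program only to evaluate single steps, and we study mechanisms of this \emph{black-box} kind. We measure effort by the number of step evaluations and do not charge for other polynomial-time work. For a computation of $T$ steps, the best $r$-round black-box arbitration that we know of is $T^{1/r}$-ary search. It needs about $\log T/\log\log T$ rounds if the verifier is to be polylogarithmic.

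Our first result is that search is not optimal for low-space computations. In the random oracle model, the \emph{Sketched Refereed Mechanism} (SRM) uses $O(r)$ rounds and verifier time
\[
2^{O\left(\sqrt{(\log T)/r}\right)}\cdot\poly(w,\log T),
\]
where $w$ is the length of a state (Theorem~\ref{thm:upper}). For short states, a constant number of rounds thus suffices for a $T^{o(1)}$-time verifier. SRM pays each honest prover $(1+o(1))T$ and protects her against any opponent. On programs whose steps cannot be skipped, honesty is an approximate equilibrium, and all approximate equilibria give the right answer with high probability.

Our second result is that this exponent is optimal (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). Consider a truthful $r$-round black-box mechanism in which honest provers run the whole program, and payments and honest effort are at most $B$. Suppose that an honest prover's profit and her worst-case loss add up to at most $(1-\delta)T$, for a constant $\delta>0$. Then, already for states of $O(\log B)$ bits, the verifier's work $V$ satisfies
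\[
V\cdot B/T\ \ge\ 2^{\Omega\left(\sqrt{(\log T)/r}\right)}.
\]
The bound allows private coins, fines and a random oracle. It fails for $\delta=0$.

Both results start from the fact that a prover can rerun parts of her opponent's computation. In this way she learns every part that is correct and can cancel it from a checksum, so that one message takes her through many levels of the search. The obstacle is an opponent who makes many errors, at a density that changes unpredictably with the scale. SRM pays a factor of two per scale to prepare for both high and low density. The lower bound shows that a constant factor per scale has to be paid.

\subsection{Related Work}
\paragraph{Outsourced computation literature}
Refereed games go back to Feige and Kilian~\cite{FK}. Canetti, Riva and Rothblum~\cite{CRR} search over hashed configurations, assuming that one prover is honest. Such searches also underlie dispute resolution on blockchains~\cite{TR,NT}. Belenkiy et al.~\cite{Bel} and Dong et al.~\cite{Dong} reward a rational prover for exposing the other. Kong et al.~\cite{KPST}, the work closest to ours, combine these two lines. The payment rule of SRM is essentially theirs, as is the analysis of an equilibrium by comparison with honest play. Our contributions are the arbitration process and the lower bound. We know of no earlier lower bound on rounds in this setting.

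\paragraph{Interactive Proof (IP) literature}
If the code of the step function is available, succinct arguments~\cite{Kil,Mic} verify the whole computation in constantly many rounds. They do not exist for black-box steps, as shown by Barbara, Chiesa and Guan~\cite{BCG}. Our cheating prover, like theirs, runs the honest strategy on a modified oracle. We must in addition hide the modification from a second prover, who can make polynomially many evaluations. Recent single-prover protocols avoid their impossibility result by assuming a robust computation or a structured oracle~\cite{CKX,GKRX,GK}. Debate protocols~\cite{BIP,BIM} handle general black boxes in few rounds, but one prover reads the other's entire computation. Here, as in MRM, all messages pass through the verifier. We take the idea of sending checksums of intermediate states from Reingold, Rothblum and Rothblum~\cite{RRR}; see also~\cite{CHKX}.

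\paragraph{Communication complexity literature}
Finding the first difference of two $T$-bit strings in a constant number $r$ of rounds takes $T^{\Omega(1/r)}$ bits, by round elimination~\cite{MNSW,SV}. That bound does not apply to provers who can evaluate the program, and SRM beats it. Our lower bound uses round elimination on a different distribution. Combining subsampling with sparse recovery is standard in $\ell_0$-sampling~\cite{JST}, where an unknown density is also the source of lower bounds~\cite{KNP}. To keep the provers from inventing useful states we use random sparse encodings, in the spirit of Shoup~\cite{Sho}.

\section{Preliminaries}
A verifier gives a program to two provers, Alice and Bob. Logarithms are in base two, asymptotic statements refer to $T\to\infty$, and $\negl$ denotes $T^{-\omega(1)}$.

\subsection{Programs and Mechanisms}
\begin{definition}[program]
A \emph{program} is a function $F:[T]\times\{0,1\}^w\to\{0,1\}^w$, where $w\le\poly(T)$. Its \emph{trace} is $s=(s_1,\dots,s_T)$, where $s_0=1^w$ and $s_t=F(t,s_{t-1})$. Its \emph{answer} is $s_T$.
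\end{definition}

All parties access $F$ as an oracle. A query $(t,u)$ is an \emph{evaluation at step $t$}. A \emph{strategy} is a randomized interactive algorithm of size and running time $\poly(T)$, and it may contain stored data. The parties also share a random oracle $H$, drawn independently of the program and the strategies. A prover's \emph{effort} is her number of evaluations of $F$. Her \emph{utility} is her payment minus her effort.

\begin{definition}[mechanism]
An \emph{$r$-round mechanism} consists of a randomized verifier and a prescribed strategy $\tau$, which begins by computing the trace. In each round the verifier sends a private message to each prover and receives a reply. Message lengths are fixed in advance, and the provers have no other channel. At the end the verifier outputs an answer and two payments, which may be negative.

The \emph{load} $V\ge2$ bounds the number of rounds, the total number of bits exchanged, and the number of evaluations by the verifier. The \emph{budget} $B$, with $T\le B\le\poly(T)$, bounds the absolute value of each payment and the effort of $\tau$ in every execution.
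\end{definition}

A verifier with running time $t$ has load $O(t^2)$ after his messages are padded. Hence lower bounds on load give lower bounds on time.

\subsection{Mechanism Design Goals}
\begin{definition}[rent and risk]
A mechanism has \emph{rent} $\rho$ if, for every program, each prover's expected utility under $(\tau,\tau)$ is at most $\rho$. It has \emph{risk} $\kappa$ if, for every program and every strategy of the opponent, a prover who plays $\tau$ has expected utility at least $-\kappa$.
\end{definition}

A prover who already knows the trace has no reason to compute it. So we ask for truthfulness only on distributions of programs that have no substantial shortcut. A deviating strategy may depend on the distribution. The mechanism, including $\tau$, may not.

\begin{definition}[hard distribution]
A distribution of programs is \emph{$\eta$-hard} if every algorithm that outputs the trace with probability $p$ makes at least $pT-\eta$ evaluations in expectation.
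\end{definition}

For example, the uniform distribution is $T^22^{-w}$-hard, since each skipped step is guessed correctly with probability $2^{-w}$.

\begin{definition}[truthful mechanism]
A pair of strategies is a \emph{$\Delta$-equilibrium} for a distribution if neither prover can raise her expected utility by more than $\Delta$ by changing her strategy. A mechanism is \emph{truthful} if $(\tau,\tau)$ is an $o(T)$-equilibrium for all $o(T)$-hard distributions.
\end{definition}

This requirement is weak, which strengthens the lower bound. For SRM we also control all other equilibria. Read in this model, with whole states as data blocks, MRM has $O(\log T)$ rounds, load $\poly(w,\log T)$, budget $O(T)$, risk $0$ and small rent.

\subsection{Commitment to a Trace}
Let $\lambda$ be the power of two in $[\log^2T,2\log^2T)$, and let $H$ have $\lambda$-bit outputs. SRM uses the following standard tool, which follows Kilian~\cite{Kil}. The lower bound does not use it.

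\begin{lemma}\label{lem:com}
There is a deterministic map $\com$, using $H$, from sequences $y\in(\{0,1\}^w)^T$ to $\{0,1\}^\lambda$. For every polynomial-time function $\varphi$ there is a two-round protocol for claims ``$\varphi(x,y)=z$'' about a committed $y$. These have the following properties.
\begin{enumerate}
\item Committing and proving take polynomial time. The verifier takes time $\poly(\lambda,|x|,|z|)$. Nobody evaluates $F$. An honest proof of a true claim is always accepted.
\item From the queries to $H$ that a strategy makes before it sends a commitment, one can compute a sequence $y$, its \emph{committed sequence}, for which the following holds except with probability $\negl$. No false claim about $y$ is accepted, and $y=s$ if the commitment equals $\com(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two known facts.

\emph{Merkle trees are extractable}~\cite{Val,BCS}. From the queries that an algorithm makes before announcing a root, one can compute a string such that all later valid openings agree with it, except with probability $O(Q^2/2^\lambda)$. Here $Q$ is the total number of queries to $H$ in the experiment.

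\emph{PCPs of proximity}~\cite{BGHSV}. For every polynomial-time language of pairs $(x,u)$ and every constant $\gamma>0$, there is a verifier that reads $x$, queries $u$ and a proof, and runs in time $\poly(|x|,\log|u|)$. A pair in the language has a polynomial-time computable proof that is always accepted. If $u$ has relative distance more than $\gamma$ from every $u'$ with $(x,u')$ in the language, then every proof is accepted with probability at most $1/2$.

Take a binary code $\Enc$ of relative distance more than $2\gamma$ that can be encoded and decoded in polynomial time. Let $\com(y)$ be the Merkle root of $\Enc(y)$. To prove a claim, the prover sends $z$ and the root of a proof for the language $\{((x,z),\Enc(y)):\varphi(x,y)=z\}$. The verifier runs the PCP verifier $\lambda$ times and has the queried positions opened.

Let $u$ be the string extracted from the commitment. Let $y$ be the unique sequence whose encoding is within distance $\gamma$ of $u$, or any fixed sequence if there is none. If a claim is false for $y$, then $u$ is far from every codeword that satisfies it, so the claim is accepted with probability at most $2^{-\lambda}+\negl$. If the commitment equals $\com(s)$, an honest prover can open it to $\Enc(s)$. Then $u=\Enc(s)$ unless extraction fails.
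\end{proof}

\section{Sketched Refereed Mechanism}
The mechanism has two parameters: a number of phases $1\le\ell\le\log T$, and a surplus $b$ with $8T/\log^2T\le b\le T$. Set
\[
D=\left\lceil\sqrt{(\log T)/\ell}\right\rceil,\qquad k=\lambda2^D,\qquad m=4kD,\qquad d_1=T+b,\qquad d_2=2d_1.
\]
We view states and step numbers as elements of the field $\FF$ of size $2^{w+\lambda}$.

\paragraph{Blocks and records}
We arrange the steps in a tree of intervals, called \emph{blocks}, whose root is $[T]$. A block of length $n$ has $\min(k,n)$ children, whose lengths differ by at most one. In particular, a single step is its own only child. Blocks at depth $j$ have length at most $\lceil T/k^j\rceil$. Since $k^{\ell D}\ge2^{\ell D^2}\ge T$, blocks at depth $1+\ell D$ are single steps.

Fix a sequence $y$, put $y_0=s_0$, and let $\alpha\in\FF$. A block $J=(u,v]$ has \emph{start state} $y_u$, \emph{fingerprint} $\sum_{t\in J}y_t\alpha^t$, and \emph{name} $\beta_J=v\in\FF$. Its \emph{record} $\rec(J)\in\FF^{2k}$ lists the start states and fingerprints of its children, padded with zeros. The block is \emph{clean} if $y_t=F(t,y_{t-1})$ for all $t\in J$, and \emph{dirty} otherwise.

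\paragraph{The sketch of a block}
A \emph{seed} consists of uniformly random $a_j,a'_j\in\FF$ for $j\in[D]$. A block $J$ that is $j$ levels below a block $I$ \emph{survives} if the first $\log(2k)$ bits of $a_j\beta_J+a'_j$ are zero. Within a level, these events are pairwise independent and have probability $1/(2k)$.

Each \emph{schedule} $\sigma\in\{0,1\}^D$ defines sets of blocks $K_0,\dots,K_D$. We put $K_0=\{I\}$. If $\sigma_j=0$, then $K_j$ consists of all children of the blocks in $K_{j-1}$. If $\sigma_j=1$, it consists of those children that survive. Note that $K_j$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_j$. The \emph{sketch} of $I$ contains, for each of $\lambda$ independent seeds and each schedule, the checksums
\[
\sum_{J\in K_j}\beta_J^{\,i}\,\rec(J)\qquad(0\le j<D,\quad 0\le i<m).
\]
The sketch is a polynomial-time function of $y$, $I$, $\alpha$ and the seeds. It does not involve $F$, so Lemma~\ref{lem:com} applies to it.

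\paragraph{Sketched Refereed Mechanism $(\ell,b)$:}
\begin{description}
\item[Step 1 (Computation Stage)] Each prover reports an answer and a commitment. The prescribed report is $(s_T,\com(s))$. If the reports are equal, each prover is paid $d_1$ and the mechanism stops.
\item[Step 2 (Comparison Stage)] The verifier draws $\alpha\in\FF$ at random. Each prover states and proves the value $(y_T,\rec([T]))$ for her sequence. She is \emph{convicted} if $y_T$ is not her reported answer. She is also convicted, here or later, if she fails to give an accepted proof when asked for one. If nobody is convicted and the two values are equal, each prover is paid $d_1$ and the mechanism stops.
\item[Step 3 (Arbitration Stage)] Each prover not yet convicted undergoes the arbitration process below as the defendant, with the other prover as the accuser. If exactly one prover is unconvicted at the end, she is paid $d_2$. All other payments are $0$.
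\end{description}
The verifier outputs Bob's answer if Bob is paid $d_2$, and Alice's answer otherwise.

\paragraph{SRM: Arbitration Process}
\begin{enumerate}
\item The accuser receives $\alpha$ and the defendant's $\rec([T])$. She selects a block $I$ at depth $1$.
\item The following phase is repeated $\ell$ times. The verifier draws $\lambda$ fresh seeds. The defendant states and proves the sketch of $I$. The accuser receives the seeds and the sketch, and replaces $I$ by a block $D$ levels below it.
\item Now $I$ is a single step $t$. The defendant states and proves $(y_{t-1},y_t)$, and is convicted if $y_t\ne F(t,y_{t-1})$.
\end{enumerate}
The process ends early if the accuser does not select a block.

\paragraph{The prescribed accuser}
Under $\tau$, the accuser first selects the leftmost block at depth $1$ whose fingerprint differs from that of the trace. To \emph{test} a block with a given start state and fingerprint, she runs $F$ through the block from that state. She declares the block clean if she obtains the same fingerprint, and dirty otherwise. She stores the outcome and never tests a block twice.

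In each phase she tries the seeds in turn, building a schedule as she goes. She starts with $K_0=\{I\}$ and regards $I$ as dirty. For $j=0,\dots,D-1$ she does the following.
\begin{itemize}
\item She subtracts the contributions of the clean blocks from the $m$ checksums of $K_j$, and solves for the records of the dirty blocks.
\item She tests all children of these dirty blocks. She sets $\sigma_{j+1}=0$ if at most $m$ of them are dirty, and $\sigma_{j+1}=1$ otherwise.
\item She abandons the seed unless $K_{j+1}$ contains between $1$ and $m$ dirty blocks.
\end{itemize}
If some seed is not abandoned, she selects a dirty block of its $K_D$.

\paragraph{Complexity analysis}
There are $O(\ell)$ rounds. A sketch has $\lambda2^D\cdot Dm\cdot2k=8k^3D^2$ field elements. So the verifier runs in time $2^{O(D)}\poly(w,\log T)$, and he evaluates $F$ at most twice.

The prescribed defendant makes no evaluations. At each depth $j\ge2$, the prescribed accuser tests at most $\lambda km\le4k^3$ blocks. These are disjoint and lie in a single block of depth $1$. We use the second fact for $j\le4$ and the first for $j\ge5$. Her effort in the arbitration is then at most
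\begin{equation}\label{eq:effort}
3\left\lceil\frac Tk\right\rceil+\sum_{j=5}^{1+\ell D}4k^3\left(\frac T{k^j}+1\right)\le\frac{4T}k\le\frac b2
\end{equation}
for large $T$, because $\log^2T\le k\le T^{o(1)}$.

\section{Truthfulness of SRM}
\begin{theorem}\label{thm:upper}
In the random oracle model, SRM$(\ell,b)$ has $O(\ell)$ rounds, verifier time $2^{O(\sqrt{(\log T)/\ell})}\poly(w,\log T)$, budget $2T+2b$, rent $b$ and risk $0$. For every $\eta$-hard distribution,
\begin{enumerate}
\item $(\tau,\tau)$ is an $(\eta+\negl)$-equilibrium, and
\item in every $\Delta$-equilibrium, the verifier's answer is wrong with probability at most $4(\eta+\Delta)/b+\negl$.
\end{enumerate}
\end{theorem}

We prove the theorem through two lemmas. Fix $F$ and the defendant's committed sequence $y$. Call $\alpha$ \emph{good} if every dirty block, tested with its true start state and fingerprint, is declared dirty. Rerunning a dirty block gives states that are not all equal to those of $y$, so the two fingerprints are distinct polynomials in $\alpha$ of degree at most $T$. There are at most $2T$ distinct blocks, and $\alpha$ is drawn after $y$ is fixed. Hence $\alpha$ is good except with probability $2T^2/|\FF|=\negl$.

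\begin{lemma}\label{lem:decode}
Suppose that $\alpha$ is good and that a phase starts with a dirty block $I$. Given the true sketch, the prescribed accuser selects a dirty block, except with probability $2^{-\lambda}$ over the seeds.
\end{lemma}
\begin{proof}
Consider one seed. We claim that, until she abandons it, the accuser knows which blocks of $K_j$ are dirty and knows $y_u,\dots,y_v$ for every clean block $(u,v]\in K_j$. This holds for $j=0$.

Suppose that it holds for $j$. She can then compute the records of the clean blocks. At most $m$ blocks are dirty and their names are distinct. The remaining checksums therefore form a Vandermonde system of full column rank, and she recovers the true records of the dirty blocks. As $\alpha$ is good, her tests classify their children correctly and reveal the states of the clean ones. Children of clean blocks are clean, and their states are already known. This proves the claim.

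Let $n$ be the number of dirty children of blocks in $K_j$. A dirty block has a dirty child, so $1\le n\le km$. If $n\le m$, the seed is not abandoned at this level. Otherwise the number of surviving dirty children has mean $\mu=n/(2k)\in(2D,m/2]$. The pair $(a_{j+1},a'_{j+1})$ is independent of $K_j$, so the variance is at most $\mu$. By Chebyshev's inequality, this number lies strictly between $0$ and $2\mu\le m$, except with probability $1/\mu<1/(2D)$.

Each seed is therefore abandoned with probability at most $1/2$, independently of the others.
\end{proof}

Call a prover \emph{correct} if her committed sequence is $s$ and her reported answer is $s_T$. This event is determined in Step 1 and does not depend on the opponent's strategy.

\begin{lemma}\label{lem:outcome}
Let Alice play $\tau$ and let Bob play any strategy. Except with probability $\negl$, the following holds. If Bob is correct, he is paid at most $d_1$ and Alice has utility at least $b$. Otherwise he is paid $0$ and Alice has utility at least $T+3b/2$. The same holds with the roles exchanged.
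\end{lemma}
\begin{proof}
Alice is never convicted. We exclude the failure events of Lemmas~\ref{lem:com} and~\ref{lem:decode}, and the event that $\alpha$ is not good.

If Bob is correct, then either both provers are paid $d_1$, or he is convicted in Step 2 and Alice is paid $d_2$. In both cases her effort is $T$.

If his sequence is $s$ but his answer is wrong, he is convicted in Step 2. Now suppose that his sequence is $y\ne s$. Then the commitments differ. Assume that all his proofs are accepted, since otherwise he is convicted. The leftmost block at depth $1$ on which $y$ and $s$ differ has the true start state. It is therefore dirty, and it is the leftmost block whose two fingerprints differ. So Step 3 is reached and Alice selects this block. By Lemma~\ref{lem:decode}, the final block is dirty, and Bob is convicted. By~\eqref{eq:effort}, Alice's utility is at least $d_2-T-b/2=T+3b/2$.
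\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:upper}]
The bounds on rounds, time, budget and rent follow from the construction. By Lemma~\ref{lem:outcome}, $\tau$ has expected utility at least $b-\negl>0$ against every strategy, so the risk is $0$.

A strategy that is correct with probability $p$ has expected effort at least $pT-\eta$. Indeed, running its first stage and computing its committed sequence is an algorithm that outputs the trace with probability at least $p$. Against $\tau$, such a strategy has expected utility at most $pd_1-(pT-\eta)+\negl\le b+\eta+\negl$. This proves the first claim.

For the second, take a $\Delta$-equilibrium with expected utilities $\mu^A,\mu^B$. Let $\epsilon^A,\epsilon^B$ be the probabilities that Alice and Bob are not correct, and let $\epsilon=\epsilon^A+\epsilon^B$. Alice could switch to $\tau$, so Lemma~\ref{lem:outcome} gives
\[
\mu^A\ge b+\epsilon^B(T+b/2)-\Delta-\negl,
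\]
and likewise for Bob. The total payment never exceeds $2T+2b$, so
\[
\mu^A+\mu^B\le2T+2b-\big((2-\epsilon)T-2\eta\big)=2b+\epsilon T+2\eta.
\]
Together these give $\epsilon b/2\le2\eta+2\Delta+\negl$. The verifier's answer is right whenever both provers are correct.
\end{proof}

\section{Optimality of SRM}
We now show that a prover in any substantially lighter mechanism can skip the whole computation and still collect the protection that is promised to an honest prover.

\begin{theorem}\label{thm:lower}
Consider an $r$-round mechanism with load $V$, budget $B$ and risk $\kappa$, for programs with $w\ge7\log B$. Let $\Lambda\ge\max(V,2^{10})$ be a power of two such that
\[
432\,r\log^2\Lambda\le\log T.
\]
Then there is a $(\sqrt T+1)$-hard distribution on which some strategy of Bob has expected utility at least $T-\kappa-3B/\Lambda$ against $\tau$.
\end{theorem}

We construct two programs that differ only on a random set $E$ of steps. Three lemmas then show that the verifier cannot find a step of $E$, even with the help of both provers.

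\paragraph{The set $E$}
Let $g=\Lambda^6$ and $h=6\log\Lambda$. Take the complete $g^2$-ary tree of height $(2r+1)h$. Its number $n$ of leaves satisfies $\log n=72(2r+1)\log^2\Lambda\le\frac12\log T$. Identify the leaves, from left to right, with the steps $1,\dots,n$. Identify each node with the interval of leaves below it.

We draw a \emph{labelling} of the tree by independent random choices. Each level $j\ge1$ gets a uniform \emph{mode} $\theta_j\in\{0,1\}$. Each internal node splits its children uniformly at random into classes $0,1,2$, of sizes $g^2-g$, $g-1$ and $1$. A node of class $i$ at level $j$ is
\[
\text{\emph{unmarked} if }i<\theta_j,\qquad\text{\emph{open} if }i=\theta_j,\qquad\text{\emph{sealed} if }i>\theta_j.
\]
Open and sealed nodes are \emph{marked}. In mode $0$, all $g^2$ children of a node are marked and $g$ are sealed. In mode $1$, there are $g$ marked children and one is sealed. Therefore
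\begin{equation}\label{eq:seal}
\text{given all modes and marks, each marked node is sealed with probability }1/g.
\end{equation}

The root is \emph{active} and \emph{live}. A marked child of an active node is active, and an open child of a live node is live. Let $E$ be the set of active leaves and $L$ the set of live leaves. Let $Z$ be the union of the sealed children of live nodes. Then $L\subseteq E\subseteq L\cup Z$, and every active node contains a step of $E$.

The first lemma concerns two players whose inputs are unrelated on all of $L\cup Z$. It says that they cannot locate a step of $L$.

\begin{lemma}\label{lem:comm}
Let $X=(X_1,\dots,X_n)$ have independent coordinates with finite ranges. Let $X'$ be an independent copy, and let both be independent of the labelling. Put $Y_t=X'_t$ for $t\in L\cup Z$ and $Y_t=X_t$ otherwise. Two randomized players hold $X$ and $Y$, and exchange $2r$ messages of $c$ bits in a fixed order. Then a designated player lists $q$ leaves. The list meets $L$ with probability at most $2r\sqrt{c2^{-h}}+q2^{-h}$.
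\end{lemma}
\begin{proof}
We prove the bound $R\sqrt{c2^{-h}}+q2^{-h}$ for $R$ messages, by induction on $R$. We do so for every forest of complete $g^2$-ary trees of height $(R+1)h$, with all roots live and one mode for each level. By averaging, we may fix all coins of the players.

Let $R=0$. Each player's input is independent of the labelling, and so is the list. A given node is open with probability less than $1/2$, independently across levels. So a given leaf is live with probability at most $2^{-h}$.

Let $R\ge1$. Given the labelling, $(X,Y)$ and $(Y,X)$ have the same distribution. We may thus assume that the first message $M$ is a function of $X$. Let $\Theta_j$ denote the modes and classes of levels $1,\dots,j$. Let $A_j$ be the union of the live nodes at level $j$. Let $C_j$ be the union of the unmarked nodes at levels up to $j$ whose parents are live. Define
\[
I_j=I(M;X_{A_j}\mid X_{C_j},\Theta_j).
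\]
Clearly $I_0\le c$. We claim that $I_{j+1}\le I_j/2$.

Fix $\Theta_j$ and the classes at level $j+1$. Let $U_i$ be the part of $A_j$ that lies in nodes of class $i$ at level $j+1$. The pair $(A_{j+1},C_{j+1})$ equals $(U_0,C_j)$ in mode $0$ and $(U_1,C_j\cup U_0)$ in mode $1$. Since $(M,X)$ is independent of the labelling, the average over the two modes is
\[
\tfrac12I(M;X_{U_0}\mid X_{C_j})+\tfrac12I(M;X_{U_1}\mid X_{C_j\cup U_0})
=\tfrac12I(M;X_{U_0\cup U_1}\mid X_{C_j})
\le\tfrac12I(M;X_{A_j}\mid X_{C_j}).
\]
This proves the claim, and hence $I_h\le c2^{-h}$.

Write $A=A_h$ and $C=C_h$, and let $W$ be the set of all other leaves. Then $W\subseteq Z$, and $C$ is disjoint from $L\cup Z$. We now remove the first message. The players publicly sample $(\Theta_h,X_C,M)$ from its true distribution and set $Y_C=X_C$. They receive $(X_A,Y_A)$ as a fresh instance on the forest rooted at the live nodes of level $h$, which has height $Rh$. The first player privately samples $X_W$ conditioned on $(\Theta_h,X_C,M,X_A)$, choosing arbitrarily if this condition is impossible. The second privately samples $Y_W$ from its product distribution. They then continue the protocol after the message $M$.

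The only change from the original experiment is that $X_A$ has its product distribution, instead of its distribution given $(\Theta_h,X_C,M)$. Given $(\Theta_h,X_C,M,X_A)$, the remaining variables, including the deeper labels, are distributed as before. Moreover $X_A$ and $X_C$ are independent given $\Theta_h$. By Pinsker's inequality, the two experiments are within total variation distance $\sqrt{I_h}\le\sqrt{c2^{-h}}$. For each value of the public sample, the new protocol has $R-1$ messages, so the induction hypothesis applies.
\end{proof}

\paragraph{The two programs}
Let $N=T^5$ and $S_0=\{s_0\}$. Let $S_1,\dots,S_T$ be independent uniformly random sets of $N$ nonzero states. At step $t$, each of our programs applies a uniformly random table $S_{t-1}\to S_t$ and maps all other states to $0^w$. For $U\subseteq[T]$, let $\PP_U$ be the distribution of pairs $(F^A,F^B)$ that use the same sets, with independent tables at the steps in $U$ and equal tables at all other steps.

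In the \emph{crossed execution} both provers follow $\tau$. The verifier and Alice use the oracle $F^A$, while Bob uses $F^B$. We regard the verifier and Alice as one \emph{side} and Bob as the other. Each side makes at most $Q=2B$ evaluations, and the sides exchange at most $\Lambda$ bits. A step $t$ is \emph{shared} if both sides make the same evaluation $(t,u)$ with $u\in S_{t-1}$. Cutting $[T]$ after each step of $E$ divides it into \emph{segments}.

\begin{lemma}\label{lem:segments}
Fix $E$ and draw $(F^A,F^B)\sim\PP_E$. Except with probability $2^{1-\Lambda}+1/T$, the shared steps lie in at most $3\Lambda^2$ segments.
\end{lemma}
\begin{proof}
Fix $H$ and all coins. An evaluation $(t,u)$ by one side, with $t\ge2$ and $u\in S_{t-1}$, is a \emph{guess} if that side has neither made it before nor obtained $u$ from an earlier evaluation at step $t-1$.

Fix the bits that a side receives. The side is then an algorithm that consults only its own oracle, and we stop it after $Q$ evaluations. Its past evaluations reveal, for at most $Q$ states, whether they belong to $S_{t-1}$. All sets consistent with this information are equally likely. So its next evaluation is a guess with probability at most
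\[
\frac N{2^w-1-Q}\le\frac1{4Q},
\]
since $2^w\ge B^7$. It makes $\Lambda$ or more guesses with probability at most $\binom Q\Lambda(4Q)^{-\Lambda}\le4^{-\Lambda}$. We take a union bound over the two sides and the at most $2^\Lambda$ strings of received bits. Except with probability $2^{1-\Lambda}$, each side makes fewer than $\Lambda$ guesses in the actual execution.

An \emph{orbit} is a sequence obtained by running a program from some state of $S_{t_0}$, starting at some time $t_0<T$. If a side makes fewer than $\Lambda$ guesses, all its evaluations $(t,u)$ with $u\in S_{t-1}$ lie on at most $\Lambda$ orbits: one from $s_0$, and one from each guess.

Consider orbits $(u_t)$ of $F^A$ and $(v_t)$ of $F^B$ with the same starting time $t_0$. Call $t>t_0$ a \emph{meeting} if $u_t=v_t$ and, in addition, $u_{t-1}\ne v_{t-1}$ or $t\in E$. Given the sets and the earlier tables, step $t$ is a meeting with probability at most $1/N$. There are at most $TN^2$ such pairs of orbits. So the probability that some pair has three meetings is at most $TN^2(T/N)^3=1/T$.

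Assume that neither bad event occurs, and let $t$ be shared. Then $u_{t-1}=v_{t-1}$ for one of at most $\Lambda^2$ pairs of orbits, where we start both orbits at the later of their starting times, $t_0$. Let $t'$ be the last meeting before $t$, or $t_0$ if there is none. Going back from $t-1$, we see that the orbits agree at times $t',\dots,t-1$, and that none of the steps $t'+1,\dots,t-1$ is in $E$. Thus $t$ lies in the segment of $t'+1$. Each pair has at most three possible values of $t'$.
\end{proof}

The two sides compare their programs in so few places that they would not notice if the programs were made unrelated on all of $Z$. This lets us apply Lemma~\ref{lem:comm}.

\begin{lemma}\label{lem:hidden}
Draw the labelling and then $(F^A,F^B)\sim\PP_E$. In the crossed execution, the verifier makes an evaluation at a step of $E$ with probability at most $1/\Lambda$.
\end{lemma}
\begin{proof}
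A segment intersects at most two active nodes of each level. Otherwise the middle one of three would put a step of $E$ inside the segment, before its last step.

Call an active node other than the root \emph{touched} if it contains a shared step, or if it contains the step of the verifier's first evaluation in $E$. Outside the failure event of Lemma~\ref{lem:segments}, at most $(6\Lambda^2+1)(2r+1)h\le126\Lambda^4$ nodes are touched. Given the modes and marks, the execution is independent of which nodes are sealed. By~\eqref{eq:seal}, some touched node is sealed with probability at most
\begin{equation}\label{eq:touched}
2^{1-\Lambda}+1/T+126/\Lambda^2.
\end{equation}

Let $G$ be the event that the verifier makes an evaluation at a step of $L$ and no shared step lies in $Z$. Sealed children of live nodes are active. So $G$ occurs whenever the verifier makes an evaluation in $E$ and no touched node is sealed.

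We claim that $G$ has the same probability under $\PP_E$ and under $\PP_{L\cup Z}$. Fix the labelling, the sets $S_t$, the oracle $H$ and all coins. A \emph{history} lists the evaluations that the two sides make, with their results, and it determines whether $G$ occurs. A history that follows the protocol occurs exactly when the tables agree with it. The two distributions differ only at steps in $(L\cup Z)\setminus E\subseteq Z$. In a history that satisfies $G$, the two sides consult different table entries at each such step. The probability of agreement is then the same whether the two tables are equal or independent. Summing over histories proves the claim.

Under $\PP_{L\cup Z}$, condition on $H$, the sets and the tables after step $n$. Let $X_t$ and $Y_t$ be the tables of $F^A$ and $F^B$ at step $t\le n$. The crossed execution is now a protocol as in Lemma~\ref{lem:comm}, with $c=q=\Lambda$. Its list consists of the steps of the verifier's evaluations. Hence
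\[
\Pr(G)\le2r\Lambda^{-5/2}+\Lambda^{-5}\le3\Lambda^{-3/2}.
\]
Since $\Lambda\ge2^{10}$ and $T\ge\Lambda^2$, this and~\eqref{eq:touched} add up to less than $1/\Lambda$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
Draw the labelling and $(F^A,F^B)\sim\PP_E$, and let the real program be $F^A$. Give Bob the following \emph{advice}, of size $\poly(T)$: the sets $S_t$, the set $E$, the tables of $F^B$ at the steps of $E$, and the trace $z$ of $F^B$, with $z_0=s_0$.

Bob simulates $\tau$ on $F^B$. He answers its query $(t,u)$ from the advice if $t\in E$ or $u=z_{t-1}$, and by evaluating the real program otherwise. Against $\tau$, this produces the crossed execution. Let $P$ be his payment minus the number of queries of the simulated $\tau$. Since $\tau$ begins by computing the trace, the advice answers at least $T$ of these queries. So his utility is at least $P+T$.

Compare this with the \emph{mirror execution}. There the real program is $F^B$, Bob plays $\tau$, and Alice simulates $\tau$ on a stored copy of $F^A$. This copy has size $\poly(T)$, so Bob's expected utility is at least $-\kappa$. With the same coins and the same $H$, the two executions differ only in the verifier's oracle. They are identical unless he makes an evaluation at a step of $E$, and when they are identical, Bob's utility in the mirror execution is $P$. Both quantities lie in $[-2B,B]$. Lemma~\ref{lem:hidden} gives $\mathbb E[P]\ge-\kappa-3B/\Lambda$.

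Fix a value of the advice for which Bob's conditional expected utility is at least $T-\kappa-3B/\Lambda$, and store it in his strategy. It remains to show that the conditional distribution of $F^A$ is hard. Under this distribution, $F^A(t,z_{t-1})=z_t$ for $t\notin E$, and all other table entries are independent and uniform.

Let $s$ be the trace of $F^A$ and let $e=\min E\le n$. The state $s_e$ is uniform in $S_e$. Each later $s_t$ is uniform in $S_t$ as long as $s_{t-1}\ne z_{t-1}$. So $s_t\ne z_t$ for all $t\ge e$, except with probability $T/N$. For each $t>n$, consider the event that $s_{t-1}\ne z_{t-1}$ and that a given algorithm outputs $s_t$ correctly without evaluating $(t,s_{t-1})$. Fixing all other table entries shows that this event has probability at most $1/N$.

An algorithm that outputs $s$ with probability $p$ therefore makes at least $T-n$ evaluations with probability at least $p-2T/N$. Its expected effort is at least $pT-n-1\ge pT-\sqrt T-1$.
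\end{proof}

\begin{corollary}\label{cor:tight}
Fix $0<\delta<1$. For $w\ge7\log B$, every truthful $r$-round mechanism with $\rho+\kappa\le(1-\delta)T$ satisfies
\[
V\cdot B/T\ge2^{\Omega(\sqrt{(\log T)/r})}.
\]
Suppose also that $8\log T\le w\le\polylog\,T$ and $B\le T\,\polylog\,T$. Among such mechanisms in the random oracle model, the optimal load is $2^{\Theta(\sqrt{\log T})}$ for every sufficiently large constant $r$. The optimal number of rounds for polylogarithmic load is $\Theta(\log T/(\log\log T)^2)$.
\end{corollary}
\begin{proof}
Let $\Lambda$ be the least power of two that is at least $\max(V,2^{10},6B/(\delta T))$. If $432r\log^2\Lambda\le\log T$, then Theorem~\ref{thm:lower} gives a deviation that gains at least $T-\kappa-\delta T/2-\rho\ge\delta T/2$. This contradicts truthfulness. Since $\log\Lambda=O(\log(VB/T))$, the lower bounds follow.

For the upper bounds, apply Theorem~\ref{thm:upper} with $b=T/\log T$, and with $\ell=1$ or $\ell=\lceil\log T/(\log\log T)^2\rceil$.
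\end{proof}

\section{On Other Models}
\paragraph{Refereed delegation}
The lower bound does not depend on payments. Suppose that the verifier must output $s_T$ with probability at least $2/3$ whenever one prover is honest, as in~\cite{CRR}. Let honest provers make at most $B$ evaluations, and let $w\ge7\log B$. Under the conditions on $\Lambda$ in Theorem~\ref{thm:lower}, Alice is honest for $F^A$ in the crossed execution and Bob is honest for $F^B$ in the mirror execution. The two answers differ except with probability $T/N$. The two outputs agree except with probability $1/\Lambda$. So the verifier errs with probability more than $1/3$ in one of the two executions. Hence $r$-round black-box refereed delegation needs load $2^{\Omega(\sqrt{(\log T)/r})}$.

\paragraph{Larger rent or risk}
The threshold $\rho+\kappa=T$ in Corollary~\ref{cor:tight} is sharp. Consider the one-round mechanism that performs Step 1 of SRM, pays each prover $T$ if the reports agree, and pays nothing otherwise. It has rent $0$ and risk $T$. Against $\tau$, a prover who is correct with probability $p$ is paid at most $pT+\negl$ and spends at least $pT-\eta$, so the mechanism is truthful. Adding $T$ to all payments gives rent $T$ and risk $0$. Unlike SRM, these mechanisms also have equilibria in which nobody works.

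\paragraph{Large space and other costs}
SRM reads whole states, while MRM reads only a small part of a large Turing machine configuration. Our lower bound applies to any black-box mechanism for large-space programs that also handles the small-space programs used here. We do not know whether it is tight for large space. SRM also gives the provers polynomial work besides evaluating $F$, which our model does not charge. Under $(\tau,\tau)$, this work is one encoding and one Merkle tree. Sketches and PCPs are computed only after a disagreement.

\end{document}
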